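# Smoothed Polynomial-Time Inference for Recursive Probability Models of Fixed Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive probability model describes a Bayesian network in which a variable may have infinitely many ancestors. Many distributions can satisfy such a network, so a query is answered by an interval. The anytime algorithm of Pfeffer and Koller approaches this interval from outside, with no rate and no general stopping rule. We show that an arbitrarily small random perturbation supplies both. Take any knowledge base in their basic language, and let the whole state of each entity mutate, with a small rate and a replacement distribution that are chosen once at random. With probability $1-\delta$ over this choice, the anytime bounds of the perturbed model come within $\varepsilon$ of the exact ones after $\mathrm{poly}(1/\varepsilon,1/\delta)$ iterations. In $\mathrm{poly}(1/\varepsilon,1/\delta)$ time, an algorithm that never errs computes the exact bounds to within $\varepsilon$ and decides whether the distribution is unique. The polynomials depend on the knowledge base, the query and the size of the perturbation. No uniqueness, mixing or monotonicity is assumed. Without perturbation, no algorithm approximates the exact bounds even to within $1/3$.

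## 1 Introduction

Relational languages make it easy to write down a process with no beginning. A person's genes depend on those of her parents, theirs on those of their parents, and so on. Pfeffer and Koller (2000) gave such *recursive probability models* a semantics. They showed that every knowledge base (KB) in their basic language has at least one model, and possibly many. They also showed that larger and larger fragments of the network give bounds on a query that converge to the best possible ones.

This leaves the user with a difficulty. If the bounds are still far apart after many iterations, the KB may really have several models, or the algorithm may just need more time. Pfeffer and Koller asked for a general theory of when the model is unique. For inference we need more, since we must also know when to stop in cases where it is not.

Most work on infinite models excludes the difficulty by assumption. Some frameworks rule out infinite regress (Jaeger 1998; Milch et al. 2005), and others obtain uniqueness from weak interactions (Singla & Domingos 2007). On trees, thresholds and convergence rates are known for particular spin systems (Li, Lu, & Yin 2013; Bencs, Berrekkal, & Regts 2023; Wu, Xu, & Yang 2026). We know of no rate or stopping rule for arbitrary finite-state recursive models.

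In this paper, we provide both, in the sense of smoothed analysis (Spielman & Teng 2004). We start from any KB in the basic language, which has no inverse attributes or argument passing, and add a small random mutation to the state of each entity. The perturbed KB may still have many models. Nevertheless, for a fixed KB and query, with high probability its anytime bounds converge at a polynomial rate and are nearly attained by small finite-state models. This yields an algorithm that approaches the exact bounds from both sides, and decides uniqueness, in time polynomial in the inverse error and the inverse failure probability. If entire probability tables are perturbed, the polynomial does not depend on the original probabilities. We also show that the unperturbed approximation problem is unsolvable, even for one fixed structure.

Noise is known to make some questions about dynamical systems computable, either for systems assumed to be robust (Asarin & Bouajjani 2001) or when it is injected into the trajectory at every step (Braverman, Grigo, & Rojas 2012). Our situation is different. Inference iterates a deterministic map on sets of distributions, and mutation only changes the coefficients of that map. We have to prove that most choices of coefficients are robust.

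## 2 Recursive Probability Models

We work with a normal form in which each entity has one simple attribute, its *state*.

**Definition 2.1:** A *signature* consists of a finite set of classes, one of which is the top-level class. Each class $C$ has a finite state set $S_C$ and a possibly empty list of complex attributes, with range types $C_1,\dots,C_{k_C}$. A *table* $\theta$ gives, for each $C$ and each tuple in $S_{C_1}\times\dots\times S_{C_{k_C}}$, a distribution over $S_C$, called a *row*. A *flat KB* is a signature with a table.

The *entities* are the chains of complex attributes that start at the top-level instance. They form a tree, with that instance at depth 0. We assume that every class occurs in the tree. A *model* is a probability measure on assignments of states to entities with the following property: for every $n$, given the states at depth $n$, the states at smaller depths are distributed according to the product of the table entries. ■

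Every KB in the basic language of (Pfeffer & Koller 2000) can be flattened. If its parent chains have length at most $m$, take the state of an entity to be the values of all its terminal chains of length at most $\max(1,m-1)$. The table copies values from related entities and samples the entity's own attributes in order.

Flattening preserves the models. The original semantics requires agreement with the network over every finite self-contained set of variables. Such a set lies, together with its roots, inside the fragment up to some depth, and none of its roots descends from it. So it suffices to require agreement with these fragments, and conditioning on further non-descendants changes nothing.

A *query* consists of two events $\mathbf q$ and $\mathbf e\ne\emptyset$ concerning the states at depths less than some $b$. For $n\ge b$, the *$n$-th order upper bound* $\pi_n^*$ is the maximum of $P(\mathbf q\mid\mathbf e)$ over all distributions of the states at depth $n$. The *exact upper bound* $\pi^*$ is the maximum over all models. We use these notions only when the table is positive or there is no evidence. Lower bounds are obtained by complementing $\mathbf q$.

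**Definition 2.2:** A table is *constant* if, within each class, all rows are equal. A *family* is a rational convex polytope $\Theta$ of tables, for one signature, that contains all the constant tables. ■

Two families are of particular interest. The *mutation family* of a table $\theta^0$ consists of the tables $(1-z)\theta^0+zc$, with $z\in[0,1]$ and $c$ constant. Under such a table each entity, with probability $z$, discards its state and draws a new one from $c$. The *full family* consists of all tables, and depends only on the signature. Both act on the whole state, so they need not preserve independencies among the attributes of one entity.

**Example 2.3:** Suppose each person holds a binary opinion, and adopts the majority opinion of three advisors. If the advisors independently hold opinion 1 with probability $x$, the person does so with probability $3x^2-2x^3$. After mutation at any rate $z\le 1/9$, this map still sends each of $[0,1/4]$ and $[3/4,1]$ into itself. It has a fixed point in each interval, and each fixed point gives a model. Mutation therefore does not force uniqueness. ■

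In Sections 3 and 4 we fix a family $\Theta$, of dimension $D'$, and a query. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on these. Probabilities refer to a table $\theta$ drawn uniformly from $\Theta$.

This covers small perturbations of a worst-case table $\theta^0\in\Theta$. If $\xi$ is uniform in $\Theta$, then $(1-\eta)\theta^0+\eta\xi$ has density at most $\eta^{-D'}$ with respect to the uniform distribution. Our theorems therefore hold for it, with $\delta\eta^{D'}$ in place of $\delta$ in the bounds on time and size.

## 3 Convex Semantics

Let $\Delta_C$ be the simplex of distributions over $S_C$, and let $X_C$ be its affine hull. Put $\Delta=\prod_C\Delta_C$, $X=\prod_C X_C$, $D=\dim X$ and $k=\max_C k_C$. We assume $D\ge1$. We identify a point of $X$ with the constant table that has those rows.

The length $|x|$ of a vector is the largest Euclidean length of its class components, and $B$ is the unit ball of vectors parallel to $X$. The length of a difference of tables is the largest length of a row.

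A *box* is a product $Q=\prod_C Q_C$ of nonempty compact convex sets. A product of finite sets stands for its convex hull. Two boxes are *$\rho$-close* if their Hausdorff distance is at most $\rho$. The support function of a box is $h_C(Q,u)=\max_{x\in Q_C}\langle u,x\rangle$.

If the entities related to an entity of class $C$ have independent states, with distributions $x_1,\dots,x_{k_C}$, then its own state has a distribution $\theta_C(x_1,\dots,x_{k_C})$. This map is affine in each argument, and we extend it to the affine hulls.

**Definition 3.1:** For a box $Q\subseteq X$, let
$$\Phi_\theta(Q)_C=\operatorname{conv}\{\theta_C(x_1,\dots,x_{k_C}):x_i\in Q_{C_i}\}.$$
A box $Q\subseteq\Delta$ is *self-supporting* if $Q\subseteq\Phi_\theta(Q)$. We write $K_n=\Phi_\theta^n(\Delta)$ and $K=\bigcap_n K_n$. ■

The operator $\Phi_\theta$ is monotone, and it is Lipschitz in $(\theta,Q)$ on bounded sets.

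For a box $Q\subseteq\Delta$, let $\Psi_\theta(Q)$ be the maximum of $P(\mathbf q\mid\mathbf e)$ when the states at depth $b$ are independent, with distributions taken from $Q$. Let $s$ be the number of entities at depths less than $b$. If all table entries are at least $\tau$, then $P(\mathbf e)\ge\tau^s$. On such tables $\Psi$ is therefore Lipschitz in $(\theta,Q)$, with constant $O(\tau^{-s})$.

**Lemma 3.2:** *The box $K$ satisfies $\Phi_\theta(K)=K$ and contains every self-supporting box. The model is unique if and only if $K$ is a point. Moreover, $\pi_n^*=\Psi_\theta(K_{n-b})$ and $\pi^*=\Psi_\theta(K)$.*

**Proof:** The first statement follows from monotonicity and continuity.

Fix the states at depth $n$. The states at depth $b$ are then independent. As the fixed states vary, the distributions of an entity of class $C$ at depth $b$ have convex hull $(K_{n-b})_C$, by multi-affinity. So the joint distributions at depth $b$ obtainable from depth $n$ are exactly the mixtures of products of points of $K_{n-b}$.

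These compact sets decrease to the set of mixtures of products of points of $K$. The marginal of any model lies in all of them. Conversely, a distribution that lies in all of them is the marginal of a model: take a diagonal limit of the corresponding distributions on finite fragments.

This holds for every $b$, which gives the criterion for uniqueness. A ratio of linear functions attains its maximum over the mixtures at a product, which gives the two formulas. ■

A self-supporting box spanned by finitely many points describes models explicitly. Call these points *labels*, and write each label as a convex combination of values of $\theta$ on tuples of labels. Assign labels to the entities at depth $b$. Let each labeled entity independently draw labels for its related entities, using the weights of its convex combination. For any $n\ge b$, sample the states at depth $n$ independently from their labels, and apply the table. The resulting distributions are consistent as $n$ varies, so they define a model. We call it a *finite-state model*.

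A finite computation naturally finds boxes that are only *almost* self-supporting, and such a box need not be near $K$. We will show that for most tables it is. Since boxes need not have full dimension, we must keep track of the subspaces in which they lie.

**Definition 3.3:** A *subspace* is a product $L=\prod_C L_C$ of affine subspaces of the $X_C$ that meets $\Delta$. We identify it with its orthogonal projection $P_L$, and put $|L-L'|=\max_{x\in\Delta}|P_Lx-P_{L'}x|$. It is *invariant* for $\theta$ if each $\theta_C$ maps $\prod_i L_{C_i}$ into $L_C$.

The *margin* $\operatorname{mar}(\theta,L,Q)$ is the minimum of 1 and of all the numbers
$$h_C(\Phi_\theta(Q),u)-h_C(Q,u),$$
where $C$ is a class and $u$ is a unit vector parallel to $L_C$.

For $\rho>0$, let $\mathrm{In}_\rho(\theta)$ be the smallest box that contains every box $Q\subseteq L\cap\Delta$ with $L$ invariant and $\operatorname{mar}(\theta,L,Q)\ge\rho$. If there is no such $Q$, we take it to be empty, with support function $-\infty$. Let $\mathrm{Out}_\rho(\theta)$ be the decreasing limit of the iterates of $Q\mapsto\Delta\cap(\Phi_\theta(Q)+\rho B)$, starting from $\Delta$. ■

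The margin is Lipschitz in all three arguments on bounded sets. For the argument $L$, note that sufficiently close subspaces have the same dimensions, and that each unit vector parallel to one is within $O(|L-L'|)$ of a unit vector parallel to the other. Support functions determine inclusion inside a subspace, so
$$Q\subseteq L,\quad L\text{ invariant},\quad \operatorname{mar}(\theta,L,Q)\ge0\quad\Longrightarrow\quad Q\subseteq\Phi_\theta(Q).\tag{1}$$

The box $\mathrm{Out}_\rho$ is a fixed point of the map that defines it, and contains every box $Q\subseteq\Delta$ with $Q\subseteq\Phi_\theta(Q)+\rho B$. Thus $\mathrm{In}_\rho\subseteq K\subseteq\mathrm{Out}_\rho$, and both approximations improve as $\rho$ decreases. Our central result says that they usually almost meet.

**Theorem 3.4:** *There is a constant $M_0$ such that, for all sufficiently small $t$, with probability $1-O(t)$,*
$$\mathrm{Out}_\rho(\theta)\subseteq\mathrm{In}_\rho(\theta)+4tB\qquad\text{for all }0<\rho\le t^{M_0}.$$

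The idea is that mutation toward $c$ shrinks $\Phi_\theta(Q)$ toward $c$, so removing some mutation expands it. If $c$ is well inside $Q$, the expansion turns approximate support into exact support. This cannot work in directions where $Q$ is very thin. There we must instead move $Q$ into an exactly invariant subspace.

We therefore begin with invariant subspaces. We use standard facts about semialgebraic sets (Bochnak, Coste, & Roy 1998, Sections 2.6, 9.6 and 9.7). Part (b) of the next lemma is a quantitative form of a known generic Lipschitz property (Ioffe 2008; Daniilidis & Pang 2009).

The *defect* of $(\theta,L)$ is the largest distance from $L_C$ of a value of $\theta_C$ on arguments from $P_L\Delta$, over all classes $C$.

**Lemma 3.5:** *There are an integer $a\ge1$ and a closed set $Z\subseteq\Theta$, containing the relative boundary of $\Theta$, such that the following hold for small $t$.*

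*(a) With probability $1-O(t)$, $\operatorname{dist}(\theta,Z)\ge t$. In that case all entries of $\theta$ are $\Omega(t)$.*

*(b) Suppose $\operatorname{dist}(\theta,Z)\ge t$, and let $\theta',\theta''\in\Theta$ be within $t/2$ of $\theta$. Every invariant subspace of $\theta'$ is within $t^{-a}|\theta'-\theta''|$ of an invariant subspace of $\theta''$.*

*(c) Every pair $(\theta,L)$ with defect $\gamma$ is within $O(\gamma^{1/a})$ of a pair $(\theta_1,L_1)$ with $\theta_1\in\Theta$ and $L_1$ invariant for $\theta_1$.*

**Proof:** The pairs $(\theta,L)$ form a compact semialgebraic set, on which the defect is continuous and semialgebraic. Since $P_L\Delta$ affinely spans $L$, the zero set $\mathcal I$ of the defect consists of the invariant pairs. It is nonempty, because $X$ is always invariant. Part (c) is the Łojasiewicz inequality for this function.

Partition $\mathcal I$ into finitely many semialgebraic smooth strata that satisfy Whitney's condition (a). This condition says that when points of a stratum converge to $y\in\mathcal I$, any limit of their tangent spaces contains the tangent space at $y$. Let $Z$ consist of the boundary of $\Theta$ and the closure of the critical values of the projections of the strata to the affine hull of $\Theta$. By Sard's theorem, $Z$ is semialgebraic of dimension less than $D'$. Its $t$-neighborhood therefore has volume $O(t)$ (Wongkew 1993).

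If $\operatorname{dist}(\theta,Z)\ge t$ and $c$ is the table with uniform rows, then $\theta+\Omega(t)(\theta-c)$ lies in $\Theta$ and has nonnegative entries. This proves (a).

Consider a point of $\mathcal I$ whose table is outside $Z$. The projection is surjective on its tangent space. Let $\Lambda$ be the least norm of a right inverse. By Whitney's condition, $\Lambda$ is locally bounded, and hence bounded on the compact set of pairs whose table is at distance at least $t/2$ from $Z$. Its supremum there is a semialgebraic function of $t$. So it is at most $t^{-a}/2$ for small $t$, after enlarging $a$.

For (b), let $L$ be invariant for $\theta'$, assume $\theta''\neq\theta'$, and put $\theta_y=\theta'+y(\theta''-\theta')$. Consider those $y\in[0,1]$ for which $\theta_y$ has an invariant subspace within $y\,t^{-a}|\theta''-\theta'|$ of $L$. They form a closed set containing 0. Suppose its maximum is less than 1. At that point we can lift the segment locally to a curve in the stratum, with initial speed at most $t^{-a}|\theta''-\theta'|/2$. This produces a larger member of the set, a contradiction. ■

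Fix the constants
$$\ell=(a+2)D'+D+3,\qquad N=k+a(\ell+a+2),\qquad M_0=N^{D+1}.$$
Given $t$, define the scales $f_j=t^{N^j}$, and put $\rho=f_{D+1}=t^{M_0}$. The next lemma says that the outer approximation at $\theta$ is nearly contained in the inner approximation along a whole bundle of nearby segments.

**Lemma 3.6:** *Let $t$ be small and $\operatorname{dist}(\theta,Z)\ge t$. There are $f\in\{f_0,\dots,f_D\}$ and $c\in\Delta$ with the following property. If $v$ is parallel to $\Theta$, $|v-(\theta-c)|\le f^{a+2}$ and $f^\ell\le\sigma\le f^2$, then $\theta+\sigma v\in\Theta$ and*
$$\mathrm{Out}_\rho(\theta)\subseteq\mathrm{In}_\rho(\theta+\sigma v)+tB.$$

**Proof:** Let $Q=\mathrm{Out}_\rho(\theta)$, so that
$$\Phi_\theta(Q)\subseteq Q\subseteq\Phi_\theta(Q)+\rho B.\tag{2}$$

We first separate the thick directions of $Q$ from the thin ones. By the theorem of John (1948), each $Q_C$ contains a possibly degenerate ellipsoid, with center $c_C$, whose dilation by the factor $D$ contains $Q_C$. These ellipsoids have $D$ semi-axes in total. Hence one of the $D+1$ intervals $[f_{j+1},f_j)$ contains none of their lengths. Put $f=f_j$, and let $L$ be the subspace through $c$ spanned by the axes of length at least $f$. Then
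$$L\cap(c+fB)\subseteq Q\subseteq L+O(f^N)B,\qquad \rho\le f^N.\tag{3}$$

Next we show that $L$ is nearly invariant. By (2) and (3), the values of $\theta$ on arguments from $L\cap(c+fB)$ are within $O(f^N)$ of $L$. Each point of $P_L\Delta$ is an affine combination of two points of this set, with coefficients $O(1/f)$. By multi-affinity, the defect of $(\theta,L)$ is $O(f^{N-k})$. Lemma 3.5(c) gives an invariant pair $(\theta_1,L_1)$ within $O(f^{\ell+a+2})=O(\sigma f^{a+2})$ of $(\theta,L)$.

Dilation about a point of $L_1$ preserves $L_1$. So $L_1$ is also invariant for
$$\theta'=\theta_1+\sigma(\theta_1-P_{L_1}c).$$
Put $\theta''=\theta+\sigma v$. Both $\theta'$ and $\theta''$ lie in the affine hull of $\Theta$, within $O(t^2)$ of $\theta$, and hence in $\Theta$. They differ by $O(\sigma f^{a+2})$. Since $f\le t$, Lemma 3.5(b) gives an invariant subspace $L''$ of $\theta''$ with $|L''-L|=O(\sigma f^2)$.

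Let $Q''=P_{L''}Q$. By (3), it is $O(\sigma f^2)$-close to $Q$. By (2) and Lemma 3.5(a), all coordinates of points of $Q$ are $\Omega(t)$, so $Q''\subseteq\Delta$.

It remains to estimate the margin. The image of $Q$ under the table $\theta+\sigma(\theta-c)$ is $c+(1+\sigma)(\Phi_\theta(Q)-c)$. For a unit vector $u$ parallel to $L_C$, (3) gives $h_C(Q,u)-\langle u,c_C\rangle\ge f$. Together with (2), this yields
$$\operatorname{mar}(\theta+\sigma(\theta-c),L,Q)\ge\sigma f-2\rho.$$
Passing to $(\theta'',L'',Q'')$ changes each argument by $O(\sigma f^2)$. Therefore
$$\operatorname{mar}(\theta'',L'',Q'')\ge\sigma f-2\rho-O(\sigma f^2)\ge\rho,$$
where the last step uses $\sigma\ge f^\ell$ and $N\ge\ell+2$. Thus $Q''\subseteq\mathrm{In}_\rho(\theta'')$, and $Q\subseteq Q''+tB$. ■

**Proof of Theorem 3.4:** It suffices to treat $\rho=t^{M_0}$. For each scale $f\in\{f_0,\dots,f_D\}$, take an $f^{a+2}$-net of $\Theta-\Theta$, with $O(f^{-(a+2)D'})$ elements $v$. For each class $C$, take a $t$-net of the unit vectors $u$ parallel to $X_C$. Let $y$ range over the multiples of $t$ in $[-2,2]$. There are $O(t^{-D})$ triples $(C,u,y)$.

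Fix $(f,v,C,u,y)$, and write $H(\theta)=h_C(\mathrm{In}_\rho(\theta),u)$. The conditions on $(\theta,L,Q)$ in the definition of $\mathrm{In}_\rho$ define a compact set, so $H$ is upper semicontinuous. Let $E$ be the Borel set of tables $\theta\in\Theta$ such that $H(\theta)<y$, while
$$\theta+if^\ell v\in\Theta\quad\text{and}\quad H(\theta+if^\ell v)\ge y\qquad\text{for all integers }1\le i\le f^{2-\ell}.$$
The translates $E+if^\ell v$, for $0\le i\le f^{2-\ell}$, lie in $\Theta$. They are disjoint, since an intersection would give a point of $E$ with $H\ge y$. Hence $E$ has probability at most $f^{\ell-2}$. The union of all the sets $E$ has probability at most
$$\sum_f O\big(f^{\ell-2-(a+2)D'-D}\big)=\sum_f O(f)=O(t).$$

Now suppose that $\operatorname{dist}(\theta,Z)\ge t$ and the inclusion in the theorem fails. Support functions of boxes in $\Delta$ are 1-Lipschitz. So for some $C$ and some $u$ in the net, $h_C(\mathrm{Out}_\rho(\theta),u)$ exceeds $H(\theta)$ by more than $2t$. Choose $y$ between $t$ and $2t$ below the former number. Take $f$ and $c$ from Lemma 3.6, and a net point $v$ within $f^{a+2}$ of $\theta-c$. That lemma shows that $\theta$ lies in the corresponding set $E$. Lemma 3.5(a) completes the proof. ■

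Note the role of the gap between scales. The precision required of the direction $v$ does not depend on $\ell$. We could therefore make the range of $\sigma$ wide enough to pay for the union over all directions.

## 4 Inference

### 4.1 Rate of Convergence

We first apply Theorem 3.4 to the anytime bounds of (Pfeffer & Koller 2000).

**Theorem 4.1:** *For every family and query there is a constant $M$ such that, for all $\varepsilon,\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$0\le\pi_n^*-\pi^*\le\varepsilon\qquad\text{for all }n\ge(\varepsilon\delta)^{-M}.$$

**Proof:** Let $t$ be a small constant times $\varepsilon\delta^{s+1}$, and let $\rho=t^{M_0}$. With probability at least $1-\delta$, the inclusion of Theorem 3.4 holds and all entries of $\theta$ are $\Omega(\delta)$.

Take a $\rho/4$-net of unit directions for each class, with $O(\rho^{1-D})$ elements in all. Whenever $K_m\not\subseteq K_{m+1}+\rho B$, the support function drops by at least $\rho/2$ in one of these directions. The support values are non-increasing and lie in $[-1,1]$, so this happens $O(\rho^{-D})$ times. For some $m=O(\rho^{-D})$ we therefore have $K_m\subseteq\Phi_\theta(K_m)+\rho B$. It follows that
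$$K_m\subseteq\mathrm{Out}_\rho\subseteq K+4tB.$$
By Lemma 3.2, $\pi_n^*-\pi^*=O(\delta^{-s}t)\le\varepsilon$ for all $n\ge m+b$. ■

Taking $\varepsilon=\delta=2^{-i}$ and applying the Borel–Cantelli lemma, we see that almost every table satisfies $\pi_n^*-\pi^*\le 2n^{-1/(2M)}$ for all large $n$.

In general, the expected error decays no faster than a polynomial. Consider the mutation family of a backward Markov chain that copies a bit. The gap between its $n$-th order bounds is $(1-z)^n$, its model is unique for $z>0$, and $z\le1/n$ with probability $n^{-2}$.

### 4.2 Knowing When to Stop

Theorem 4.1 does not tell the user whether her particular table is a good one. We now give an algorithm, **Bracket**, whose output is correct for every table in $\Theta$. Only its running time depends on luck. Its inner approximations play a role similar to that of invariant polytopes in computing joint spectral radii (Guglielmi & Protasov 2013).

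The algorithm is given $\Theta$ and the query, and can request rational approximations of $\theta$. It runs in stages, halving a precision $\kappa$ each time. Its correctness uses only Lipschitz constants of explicit maps, which can be computed from the signature and the query. The first value of $\kappa$ is taken small enough to absorb them.

At each stage, **Bracket** reads a rational table $\tilde\theta$ within $\kappa^3$ of $\theta$. If some entry of $\tilde\theta$ is below $\kappa$, it skips the stage. Otherwise it takes a $\kappa^3$-net $G_C$ of each $\Delta_C$, and a $\kappa^3$-net of the set of subspaces, and performs two steps.

- *Outer step.* Start with $R_C=G_C$. Repeatedly delete from $R_C$ any point farther than $\kappa^2$ from $\Phi_{\tilde\theta}(R)_C$.
- *Inner step.* For each $L$ in the net, test whether every table of $\Theta$ within $\kappa^3$ of $\tilde\theta$ has an invariant subspace within $\kappa^2$ of $L$. If so, let $V^L_C$ consist of the points of $G_C$ within $\kappa^2$ of $L_C$. Repeatedly delete from $V^L_C$ any $x$ such that $\langle u,x\rangle+\kappa>h_C(\Phi_{\tilde\theta}(V^L),u)$ for some unit vector $u$ parallel to $L_C$. Discard $L$ if some class is left empty. Let $V_C$ be the union of the surviving sets $V^L_C$.

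The nets have size $\kappa^{-O(1)}$. Each test, and the selection of each net point, involves a first-order formula over the reals with a bounded number of variables and bounded degree. Such problems are solvable in polynomial time (Basu, Pollack, & Roy 2006). A stage therefore takes time $\kappa^{-O(1)}$.

**Lemma 4.2:** *In every stage that is not skipped:*

*(a) $K\subseteq R+\kappa^3B$ and $R\subseteq\mathrm{Out}_{2\kappa}$.*

*(b) If $V$ is nonempty, it is $2\kappa^2$-close to a self-supporting box spanned by $\kappa^{-O(1)}$ points.*

*Furthermore, if $t$ is small, $\operatorname{dist}(\theta,Z)\ge t$ and $\kappa\le t^{a+1}$, then the stage is not skipped and $\mathrm{In}_{2\kappa}\subseteq V+\kappa^3B$.*

**Proof:** The net points within $\kappa^3$ of $K$ span a box whose image under $\Phi_{\tilde\theta}$ is $O(\kappa^3)$-close to $K$. None of them can be the first among them to be deleted. When the deletions stop, $R\subseteq\Phi_\theta(R)+O(\kappa^2)B$. This proves (a).

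For a surviving $L$, choose an invariant subspace $L'$ of $\theta$ within $\kappa^2$ of $L$, and put $Q=P_{L'}V^L$. Then $Q$ is $2\kappa^2$-close to $V^L$, and $\operatorname{mar}(\theta,L',Q)\ge\kappa-O(\kappa^2)\ge0$. By (1), $Q\subseteq\Phi_\theta(Q)$. The entries of $\theta$ are at least $\kappa-\kappa^3$, and $Q\subseteq\Delta+2\kappa^2B$, so $\Phi_\theta(Q)\subseteq\Delta$. Thus $Q$ is self-supporting. By monotonicity, so is the smallest box containing all these $Q$. This proves (b).

For the last statement, the stage is not skipped by Lemma 3.5(a). Let $Q\subseteq L'\cap\Delta$ have margin at least $2\kappa$, with $L'$ invariant. Take a net subspace $L$ within $\kappa^3$ of $L'$. It passes the test by Lemma 3.5(b), since $\kappa^3+2\kappa^3t^{-a}\le\kappa^2$. The net points within $\kappa^3$ of $Q$ belong to the initial $V^L$. They span a box with margin at least $2\kappa-O(\kappa^3)\ge\kappa$ at $(\tilde\theta,L)$, so they are never deleted. ■

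After each stage with $V$ nonempty, **Bracket** forms the interval
$$[\,\Psi_{\tilde\theta}(V)-\gamma,\ \Psi_{\tilde\theta}(R)+\gamma\,].$$
Here $\gamma=O(\tau^{-s}\kappa^2)$ is the Lipschitz allowance for the errors in Lemma 4.2, and $\tau$ is the least entry of $\tilde\theta$. Both maxima are attained on tuples of net points, of which there are polynomially many. The algorithm stops when the interval has width at most $\varepsilon$.

**Theorem 4.3:** *Every interval returned by **Bracket** contains $\pi^*$. For every family and query there is a constant $M$ such that, for all $\varepsilon,\delta\in(0,1/2]$, both of the following hold with probability at least $1-\delta$:*

- *The algorithm stops within $(\varepsilon\delta)^{-M}$ steps.*
- *Some finite-state model $\mu$ with at most $(\varepsilon\delta)^{-M}$ labels satisfies $\mu(\mathbf q\mid\mathbf e)\ge\pi^*-\varepsilon$.*

**Proof:** Correctness follows from Lemmas 3.2 and 4.2. Take $t$ to be a small constant times $\varepsilon\delta^{s+1}$. With probability at least $1-\delta$, the inclusion of Theorem 3.4 holds, $\operatorname{dist}(\theta,Z)\ge t$, and all entries are $\Omega(\delta)$. At the first stage with $2\kappa\le t^{M_0}$, we also have $\kappa\le t^{a+1}$, and so
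$$R\subseteq\mathrm{Out}_{2\kappa}\subseteq\mathrm{In}_{2\kappa}+4tB\subseteq V+5tB.\tag{4}$$
The interval then has width $O(\delta^{-s}t)\le\varepsilon$. The box of Lemma 4.2(b) supplies the finite-state model. ■

### 4.3 Deciding Uniqueness

Approximation alone cannot distinguish a point from a very small box. For that we examine the derivative of the recursion.

For $p\in\Delta$, let $A_{C,i}$ be the derivative of $\theta_C$ in its $i$-th argument at $(p_{C_1},\dots,p_{C_{k_C}})$. The *linearization* of $\theta$ at $p$ acts on boxes $W$ of vectors that are symmetric about 0, by the Minkowski sum
$$T(W)_C=\sum_i A_{C,i}W_{C_i}.$$
Write $|W|$ for the largest length of a vector in $W$. The numbers $|T^n(B)|$ are submultiplicative, so the *growth rate* $r=\lim_n|T^n(B)|^{1/n}$ exists. It is a version of the joint 1-radius of a set of matrices (Protasov 1997).

By Brouwer's theorem, every table has a *fixed point* $p\in\Delta$, meaning that $\theta_C(p_{C_1},\dots,p_{C_{k_C}})=p_C$ for all $C$. Every fixed point lies in $K$. Part (a) below is in the spirit of the uniform inequalities of Bochi (2003), and part (b) adapts the classical proof of instability by linearization (Henry 1981).

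**Lemma 4.4:** *Let $\sigma$ be small. Let $T$ be the linearization of $\theta$ at a fixed point $p$, with growth rate $r$.*

*(a) Some symmetric box $W$ satisfies $\sigma^{2D}B\subseteq W\subseteq B$ and $T(W)\subseteq(r+\sigma)W$.*

*(b) If $\theta$ is positive and $r\ge1+4\sigma$, then $\operatorname{diam}K=\Omega(\sigma^{4D+1})$.*

*(c) The probability that $\theta$ has a fixed point with $|r-1|\le4\sigma$ is $O(\sigma)$.*

**Proof:** (a) For $0\le j\le D$, put
$$\lambda_j=r+\sigma\Big(1-\frac j{D+1}\Big),\qquad w_j=\sigma^{-2(D-j)},\qquad W_j=\sum_{n\ge0}\lambda_j^{-n}T^n(B).$$
The series converge, the boxes $W_j$ increase with $j$, and $T(W_j)+\lambda_jB=\lambda_jW_j$. It suffices to prove $|W_0|\le w_0$, since we can then take $W=W_0/w_0$.

Suppose otherwise. For each class, take the largest dimension of a Euclidean ball of radius $w_j$ about 0 contained in $(W_j)_C$. These dimensions are non-decreasing in $j$, and their sum lies between 1 and $D$. So for some $j$ they are the same at $j$ and at $j+1$.

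In each class, take the span of the semi-axes of length at least $w_{j+1}$ of the John ellipsoid of $(W_{j+1})_C$. Let $U$ be the product of these spans, and let $P$ be the projection onto it. Then $W_j\subseteq W_{j+1}\subseteq U+O(w_{j+1})B$.

The ball of radius $w_j$ in $(W_j)_C$ has dimension at least $\dim U_C$, and $P$ moves its points by $O(\sigma^2w_j)$. Hence the two dimensions are equal, $U\ne0$, and $PW_j\supseteq U\cap(w_j/2)B$.

For $i\in\{j,j+1\}$, the box $PT(PW_i)$ is $O(w_{j+1})$-close to $\lambda_iPW_i$. Comparing support functions gives
$$(\lambda_i-O(\sigma^2))\,PW_i\subseteq PT(PW_i)\subseteq(\lambda_i+O(\sigma^2))\,PW_i.$$
So the growth rate of $PT$ on $U$ is within $O(\sigma^2)$ of both $\lambda_j$ and $\lambda_{j+1}$. These differ by $\sigma/(D+1)$, a contradiction.

(b) We use the norm $\|\cdot\|$ whose unit ball is the box $W$ from (a). Since $r\ge1+4\sigma$, we have $r+\sigma\le r^{5/4}$ and $r^{5/4}+\sigma\le r^{3/2}$. The formula for $T$ also makes sense on non-symmetric boxes, and is $r^{5/4}$-Lipschitz in this norm. For $\|Y\|\le1$, the box $\Phi_\theta(p+Y)$ is $H\|Y\|^2$-close to $p+T(Y)$, where $1\le H=O(\sigma^{-2D})$. Put $\beta=\sigma/(8H)$.

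Let $a_n=\|T^n(W)\|$. Since $a_nr^{-3n/4}\to\infty$, there are arbitrarily large $n$ such that $a_j\le a_nr^{3(j-n)/4}$ for all $j\le n$. For such an $n$, put
$$Y_j=(\beta/a_n)T^j(W),\qquad y_j=\beta r^{3(j-n)/4},\qquad Q_j=\Phi_\theta^j(p+Y_0).$$
Then $\|Y_j\|\le y_j$ and $\|Y_n\|=\beta$.

Let $d_j$ be the distance between $Q_j$ and $p+Y_j$. We claim that $d_j\le(4H/\sigma)y_j^2$ for $j\le n$, which implies $d_j\le y_j/2$. We have $d_0=0$, and inductively
$$d_{j+1}\le r^{5/4}d_j+H(y_j+d_j)^2\le\frac{4H}\sigma(r^{5/4}+\sigma)\,y_j^2\le\frac{4H}\sigma\, y_{j+1}^2.$$
So $Q_n$ contains a point $x$ with $\|x-p\|\ge\beta/2$, and hence $|x-p|\ge\sigma^{2D}\beta/2$. Since $p$ is positive and $a_n\to\infty$, for large $n$ we have $Q_0\subseteq\Delta$ and $Q_n\subseteq K_n$. By compactness, $K$ also contains such a point.

(c) Inside the space of directions of $\Theta$, choose a complement to the directions of $X$. Each table is then uniquely $g+c$, with $g$ in this complement and $c\in X$. If $p$ is a fixed point, then $c=p-g(p)$, where $g(p)_C=g_C(p_{C_1},\dots,p_{C_{k_C}})$.

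The growth rate is a Borel function of $(g,p)$, positively homogeneous of degree one in $g$. By polar coordinates in $g$, the pairs in a bounded region with $|r-1|\le4\sigma$ have volume $O(\sigma)$. The map $(g,p)\mapsto g+p-g(p)$ is Lipschitz there, and goes between spaces of the same dimension. So their image also has volume $O(\sigma)$. ■

We now add two tests to each stage of **Bracket**. The first answers "not unique" if $\operatorname{diam}V>4\kappa^2$.

For the second, put $\omega=\operatorname{diam}R+\kappa^2$, and let $\tilde T$ be the linearization of $\tilde\theta$ at any point of $R$. By the mean value theorem, there is a computable constant $\Gamma\ge1$ such that every box $Q\subseteq\Delta\cap(R+\kappa^2B)$ satisfies
$$\Phi_\theta(Q)-\Phi_\theta(Q)\subseteq\tilde T(Q-Q)+\Gamma\omega\,|Q-Q|\,B.\tag{5}$$
In each class, fix a lattice that is a $\kappa^3$-net of the space of vectors, with $\kappa^{-O(1)}$ points in the unit ball. Start with $W=\{0\}$, and repeatedly add to $W$ the lattice points within $3\Gamma\omega$ of $\tilde T(W)$. Give up if $W$ leaves $B$, and answer "unique" if it stops growing. This takes time $\kappa^{-O(1)}$.

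**Theorem 4.5:** *These answers are always correct. For every family there is a constant $M$ such that, for all $\delta\in(0,1/2]$, an answer is given within $\delta^{-M}$ steps with probability at least $1-\delta$. Whenever the answer is "unique", the $n$-th order bounds converge exponentially fast.*

**Proof:** The answer "not unique" is correct by Lemma 4.2(b).

If the answer is "unique", comparing support functions gives $\tilde T(W)+2\Gamma\omega B\subseteq W\subseteq B$. Consequently,
$$(1+\Gamma\omega)\big(\tilde T(W)+\Gamma\omega B\big)\subseteq W.$$
For large $n$, (5) applies to $K_n$. So $K_n-K_n\subseteq yW$ implies $K_{n+1}-K_{n+1}\subseteq y(1+\Gamma\omega)^{-1}W$. Since $W$ is a neighborhood of 0, the diameter of $K_n$ tends to zero exponentially fast. Lemma 3.2 gives uniqueness and the rate.

For the running time, let $\sigma$ be a small constant times $\delta$, and let $t=\sigma^{4D+3}$. With probability at least $1-\delta$, the table is positive, every fixed point has $|r-1|>4\sigma$, and (4) holds at the first stage with $2\kappa\le t^{M_0}$.

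If $\operatorname{diam}K\ge\sigma^{4D+2}$, the first test succeeds at that stage. Otherwise $\omega=O(\sigma^{4D+2})$, and Lemma 4.4(b) forces $r<1-4\sigma$ at a fixed point. Let $W^*$ be the box from Lemma 4.4(a). The matrices of $T$ and $\tilde T$ differ by $O(\omega)$, so
$$\tilde T(W^*)+3\Gamma\omega B\subseteq(1-3\sigma)W^*+O(\omega)B\subseteq W^*.$$
The iterates of the second test therefore stay inside $W^*\subseteq B$, and that test succeeds. ■

## 5 Unperturbed Models

Our guarantees concern the perturbed KB. They cannot be transferred to the original one, because its exact bounds cannot in general be approximated at all.

**Theorem 5.1:** *There are a fixed signature and a fixed query, without evidence, for which no algorithm computes $\pi^*$ to within $1/3$ from a rational table.*

**Proof:** We use the infinite Post correspondence problem. Given two word morphisms $g$ and $h$, it asks for an infinite word such that, for every finite prefix $w$, one of $g(w)$ and $h(w)$ is a prefix of the other. It is undecidable for a fixed source alphabet of nine letters (Halava & Harju 2006). We may take the target alphabet to be $\{0,2\}$. Encoding words as probabilities and comparing them by a square is a standard device for probabilistic automata; see (Blondel & Canterini 2003).

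For a word $v$ over $\{0,2\}$, let $\phi_v:[0,1]\to[0,1]$ be the affine map that prefixes $v$ to a ternary expansion, and let $I_v$ be its image. Two such intervals meet exactly when one word is a prefix of the other. We flatten the following KB.

- A **Source** has a letter, which it copies from a previous **Source**.
- A **Word** is related to a **Source** and to a next **Word**, and has bits $G_1,G_2,H_1,H_2$. If the letter is $\alpha$ and the next $G_i$ is $y$, then $G_i=1$ with probability $\phi_{g(\alpha)}(y)$. The bits $H_i$ use $h$ in the same way.
- A **Node** is related to three **Nodes** and a **Word**, and is either on or off. If a majority of the three are on, it is on with probability $\big(8-(G_1-H_1)(G_2-H_2)\big)/9$. Otherwise it is off.

The query asks whether the top-level **Node** is on. Note that $3y^2-2y^3\le9y/8$ on $[0,1]$, with equality at $y=3/4$.

Suppose there is an infinite solution. By compactness, some $x$ lies in $I_{g(w)}\cap I_{h(w)}$ for all its prefixes $w$. At any depth, choose the boundary letters so that every chain of **Words** spells the solution. Choose the boundary bits independently, with means $\phi_{g(w)}^{-1}(x)$ and $\phi_{h(w)}^{-1}(x)$ for the appropriate prefix $w$. The four bits at the head of each chain are then independent with mean $x$. Let the boundary **Nodes** be on independently with probability $3/4$. Then every **Node** is on with probability $3/4$, and so $\pi^*\ge3/4$.

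Suppose there is no solution. By König's lemma, there are $m$ and $\gamma>0$ such that $I_{g(w)}$ and $I_{h(w)}$ are at least $\gamma$ apart for every $w$ of length $m$. Fix any boundary values, and consider a **Node** at least $m+2$ steps from the boundary. The letters are determined, so the four bits of its **Word** are independent, with means in two such intervals. Hence $E[(G_1-H_1)(G_2-H_2)]\ge\gamma^2$.

If each of the three related **Nodes** is on with probability at most $y$, this **Node** is on with probability at most $(1-\gamma^2/8)y$. Iterating gives $\pi^*=0$. An approximation to within $1/3$ would distinguish the two cases. ■

## 6 Conclusions and Future Work

We have shown that the obstacles to inference in recursive probability models are confined to exceptional parameters. For one fixed signature, the exact bounds cannot be approximated in the worst case. Yet for every fixed family and query, a small random perturbation makes the bounds approximable and uniqueness decidable, in polynomial time with high probability. This holds however many models the perturbed KB has.

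Several questions remain. Our exponents grow very rapidly with the number of states, and we do not claim that **Bracket** is practical. How small can they be made? Do the anytime bounds converge exponentially for almost every table, even when the model is not unique? Do the results survive if each attribute of an entity is perturbed separately, so that the original factorization is kept? Our proof needs a dilation of the joint distribution, which such perturbations do not provide. Finally, it is open how much of the theory extends to inverse attributes and argument passing.
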